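# Quasi-Optimal Low-Rank Approximation of Smooth Graph Signals Cannot Be Continuous

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many models for time-varying graph signals combine Sobolev smoothness with a low-rank penalty. Without the smoothness term, the convex nuclear norm is quasi-optimal: singular value thresholding matches the best rank-$k$ approximation up to constant factors in rank and error. We prove that with the smoothness term no continuous method has this property, even for fully observed signals on a path graph. With $N$ vertices and $N$ time steps, a continuous method that uses rank $Ck$ must lose a factor $N^{c(C)}$ in the error. This covers every convex regularizer. The same bound holds for every method that does not depend on the signs of the Fourier modes, and it rules out a quasi-optimal thresholding of either kind in $H^1$. In contrast, global minimizers of the nonconvex error function model are quasi-optimal on every graph. We also show that the obstruction is sharp. If a polylogarithmic error factor is allowed, the best rank overhead is $\Theta(\log\log N)$ for sign-independent methods, and at most the cube of this for continuous methods.

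## 1 Introduction

Signals recorded by a sensor network are often smooth over the graph, smooth in time, and close to a matrix of low rank. Guo, Lou, Qin and Yan [1] placed a number of recovery models for such signals in one framework. They proposed replacing the nuclear norm by a nonconvex penalty built from the error function (ERF), and reported better accuracy. This raises a basic question. Can the nonconvex penalty do something that no convex penalty can do?

We answer this question for the trade-off between rank and fit. The answer is no, up to constants, when the smoothness term is absent, and yes when it is present. Smoothness changes the geometry of low-rank matrices: signals that occupy disjoint frequencies in both space and time can share the same rank-one terms, and no continuous method can always exploit this.

### 1.1 Low-Rank Approximation of Time-Varying Graph Signals

Given data $Y_0\in\mathbb R^{n\times m}$ and a sampling mask $J$, the framework of [1] is
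$$\min_X\ \tfrac12\|Y_0-J\circ X\|_F^2+\tfrac\alpha2\operatorname{tr}(D_\theta^TX^TL_sXD_\theta)+\tfrac\gamma2\operatorname{tr}(XL_tX^T)+\beta R(X).\tag{1}$$
Here $L_s$ and $L_t$ are spatial and temporal Laplacians, and $D_\theta$ is a temporal difference operator. We study the case where every entry is observed. Define the Sobolev norm
$$\|X\|^2=\|X\|_F^2+\alpha\operatorname{tr}(D_\theta^TX^TL_sXD_\theta)+\gamma\operatorname{tr}(XL_tX^T).$$
Up to an additive constant, the objective is then
$$\tfrac12\|X-Y\|^2+\beta R(X),\tag{2}$$
where $Y$ is the minimizer for $\beta=0$. The map $Y_0\mapsto Y$ is a linear bijection, so we regard $Y$ as the input. Let $e_k(Y)=\min_{\operatorname{rank}X\le k}\|Y-X\|$.

**Definition.** A map $F$ is a *$(C,K)$-method for rank $k$* if
$$e_k(Y)\le1\quad\Longrightarrow\quad\operatorname{rank}F(Y)\le Ck\ \text{ and }\ \|Y-F(Y)\|\le K.$$

The method may be tuned to the norm, to $k$, and to the optimal error, which we have scaled to one. In the Frobenius norm, soft thresholding of the singular values $s_i$ at $k^{-1/2}$ is a $(2,\sqrt2)$-method. Indeed, at most $2k$ of them exceed the threshold, and $\sum_i\min(s_i^2,1/k)\le2$.

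Suppose that $\alpha L_s$ and $D_\theta D_\theta^T$ are positive definite. Diagonalizing $L_s$, and diagonalizing $D_\theta D_\theta^T$ and $I+\gamma L_t$ by a common congruence, preserves rank and gives
$$\|X\|^2=\sum_{i,j}(a_i+b_j)X_{ij}^2,\qquad a_i,b_j\in[1,\kappa],\tag{3}$$
after scaling. We call such diagonalizing coordinates *Fourier coordinates*. A map is *canonical* if, in these coordinates, $F(SYS')=SF(Y)S'$ for all diagonal sign matrices $S,S'$. This says that the output does not depend on the signs chosen for the eigenvectors. Canonical maps need not be continuous; hard thresholding is an example.

Let $L$ be the Laplacian of the path on $N$ vertices, and let $D_1$ be the first difference matrix with $D_1D_1^T=L$. Our lower bound holds for both of the norms
$$\|X\|^2=\|X\|_F^2+N^2\operatorname{tr}(X^TLX)+N^2\operatorname{tr}(XLX^T),\tag{4}$$
$$\|X\|^2=\|X\|_F^2+N^2\operatorname{tr}\big(D_1^TX^T(L+N^{-2}I)XD_1\big).\tag{5}$$
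The first is the Tikhonov model of [2], which is the discrete $H^1$ norm. The second is the differential smoothness model of [1, 3–5]. Both are within constant factors of a norm (3) with $\kappa=O(N^2)$. For (5), replace $D_1D_1^T$ by $L+N^{-2}I$ to see this.

### 1.2 Related Works

Ali and Nouy [6] looked for a substitute for the singular value decomposition (SVD) in $H^1$. The error bounds for their variants involve additional regularity of the singular functions. Bachmayr and Dahmen [7] rescale the coefficients and approximate the scaling by exponential sums, whose length grows with $\log\kappa$. The stability of soft thresholding in the Euclidean norm is the basis of the solvers in [8].

Problem (3) is also a weighted low-rank approximation problem. For general weights it is NP-hard [9]. For weights of bounded rank there is an algorithm whose running time is exponential in $k^2$ [10], and a fast algorithm whose output need not have low rank [11]. To our knowledge, no earlier result excludes a continuous or canonical method with constant $C$ and $K$. Table 1 summarizes the situation.

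| Method | Norm | Rank | Error factor |
|---|---|---|---|
| Soft thresholding | Frobenius | $2k$ | $\sqrt2$ |
| One-sided SVDs [6] | $H^1$ | $k$ | depends on regularity |
| Reweighted SVD [11] | weights of low rank | not bounded | $1$ |
| Global ERF minimizer (Proposition 1) | any | $2k$ | $\sqrt3$ |
| **Any continuous or canonical method (Theorem 1)** | (4), (5) | $Ck$ | at least $\frac12N^{c(C)}$ |
| Proposed, canonical (Theorem 2) | (3) | $O(k\log\log\kappa)$ | $O(\log^8\kappa)$ |
| Proposed, continuous (Theorem 2) | (3) | $O(k(\log\log\kappa)^3)$ | $O(\log^8\kappa)$ |

*Table 1. Guarantees relative to the best rank-$k$ approximation.*

Several of our tools have earlier sources. Our basic example is a matrix analogue of Schönhage's discovery that border rank is not additive under direct sums [12]. Topological lower bounds for continuous approximation appear in [13], and we use a Borsuk–Ulam argument on products of spheres in the style of [14]. The algorithms borrow eigenvector selection from online principal component analysis [16], determinant potentials from online row sampling [17], and the prefix decomposition of [18].

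### 1.3 Contributions

1. Our main result is that no continuous method and no canonical method is quasi-optimal in the norms (4) and (5), or in $H^1((0,1)^2)$. It needs no complexity assumption.
2. We deduce that the ERF model has a guarantee that no convex model in the framework (1) has.
3. We construct block diagonal matrices that are close to rank $k$, although every block diagonal approximation needs rank of order $k\log k$.
4. We show that the lower bound is sharp for canonical methods, and sharp up to a power for continuous methods.

### 1.4 Organization

Section 2 proves the lower bound. Section 3 gives the algorithms that show its sharpness, followed by their analysis. Section 4 states what remains open.

## 2 Main Result

### 2.1 The Error Function Model

The penalty of [1] is $\|X\|_{\rm erf}=\sum_i\int_0^{s_i(X)}e^{-t^2/\sigma^2}dt$. Let $\vartheta=\max_{X\ne0}\|X\|/\|X\|_F$.

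**Proposition 1.** *Let $\sigma\le1/(8k\vartheta)$ and $\beta=2/(\sqrt\pi k\sigma)$. If $e_k(Y)\le1$, then every global minimizer $X$ of (2) with $R=\|\cdot\|_{\rm erf}$ satisfies $\operatorname{rank}X\le2k$ and $\|Y-X\|\le\sqrt3$.*

*Proof.* A singular value $s$ contributes $\operatorname{erf}(s/\sigma)/k$ to the objective. Comparison with a best rank-$k$ approximation shows that the minimum is at most $3/2$. Hence $\|Y-X\|\le\sqrt3$.

Suppose that $X$ has a singular value $0<s\le\sigma$. Deleting it raises the quadratic term by at most $\sqrt3\vartheta s+\vartheta^2s^2/2<2\vartheta s$. It lowers the penalty by at least $\beta s/e>3\vartheta s$, a contradiction. So each nonzero singular value costs at least $\operatorname{erf}(1)/k>3/(4k)$, and there are at most $2k$ of them. ∎

### 2.2 Independent Signals That Share Their Rank

Fix an integer $\ell\ge1$. Put $k=2^{\ell+1}$ and $\nu=\ell2^\ell=\ell k/2$, and let $H\ge2\nu$.

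Index the rows and columns of a $\nu\times\nu$ matrix by the pairs $(c,t)$ with $1\le c\le\ell$ and $0\le t<2^\ell$. Give row $(c,t)$ the *level* $t$, and give column $(c,t)$ the level $t+2^c-1$. All levels lie in $\{0,\dots,k-1\}$. Call a matrix *admissible* if it vanishes wherever the row level exceeds the column level.

Let $\mu_c=H^{6^{\ell-c}}$, and let $\mathbf e_{c,t}$ be the coordinate vectors. Define the columns of a matrix $T$ by
$$T_{c,t}=\mu_c^2\,\mathbf e_{c,t}+\mu_c^4\,T_{c,t-2^c},\qquad T_{c,t}=0\ \text{ for }t<0.\tag{6}$$
Group the indices into *blocks* according to the value of $(c,\ t\bmod2^c)$. Then $T$ is block diagonal. Each diagonal block, ordered by $t$, is upper triangular with diagonal entries at least $H^2$. Within a block, the positions below the diagonal are exactly those where the row level exceeds the column level.

Consequently, every admissible block diagonal matrix near $T$ has full rank $\nu$. Without the block diagonal restriction, a much smaller rank is possible.

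**Lemma 1.** *There is a matrix $T'$ of rank at most $k$ such that $T-T'$ is admissible and $\|T-T'\|_F\le2\nu/H$.*

*Proof.* Let $\mathcal G$ be the span of the $2^\ell$ vectors $g_t=\sum_c\mu_cT_{c,t}$ and of the columns $T_{c,t}$ with $c<\ell$ and $t\ge2^\ell-2^c$. Its dimension is at most $k$. For each column,
$$T_{c,t}=\frac{g_t}{\mu_c}-\sum_{b\ne c}\frac{\mu_b}{\mu_c}T_{b,t}.$$
We rewrite the terms of the sum using (6).

If $b>c$, then
$$\frac{\mu_b}{\mu_c}T_{b,t}=\frac{\mu_b^3}{\mu_c}\mathbf e_{b,t}+\frac{\mu_b^5}{\mu_c}T_{b,t-2^b}.$$
Both coefficients are at most $1/H$, because $\mu_c\ge\mu_b^6$. The row and the column on the right have levels $t$ and $t-1$.

If $b<c$, then either $T_{b,t}\in\mathcal G$, or $t+2^b<2^\ell$ and
$$\frac{\mu_b}{\mu_c}T_{b,t}=-\frac1{\mu_b\mu_c}\mathbf e_{b,t+2^b}+\frac1{\mu_b^3\mu_c}T_{b,t+2^b}.$$
Again both coefficients are at most $1/H$ in absolute value. The levels on the right are $t+2^b$ and $t+2^{b+1}-1$.

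In every case, the levels on the right are at most the level $t+2^c-1$ of column $(c,t)$. Collecting the columns gives
$$T=G+E+T\Theta.$$
The columns of $G$ lie in $\mathcal G$, and $E$ is admissible. The entry $\Theta_{j'j}$ vanishes unless column $j'$ has level at most that of column $j$. Moreover $\|E\|_F,\|\Theta\|_F\le\nu/H\le1/2$.

Put $T'=G(I-\Theta)^{-1}$. Then $T-T'=\sum_{i\ge0}E\Theta^i$. Each term is admissible, and the sum has Frobenius norm at most $2\nu/H$. ∎

### 2.3 The Lower Bound

**Theorem 1.** *Let $C,K\ge1$, $\ell=\lfloor2C\rfloor+1$, $k=2^{\ell+1}$, and*
$$N\ge(2K)^{10^{4C+4}}.$$
*Equip $\mathbb R^{N\times N}$ with the norm (4) or (5). Let $F_1,\dots,F_M$, with $M\le N^{1/4}$, be maps of this space into itself, each continuous or canonical. Then there is a $Y$ with $e_k(Y)\le1$ such that, for every $r$,*
$$\|Y-F_r(Y)\|>K\qquad\text{or}\qquad\operatorname{rank}F_r(Y)\ge\ell k/2>Ck.$$
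*In particular, a continuous or canonical $(C,K)$-method for this rank must have $K>\frac12N^{c(C)}$, where $c(C)=10^{-4C-4}$.*

*Proof.* Take $T$ from Section 2.2 with $H=100\nu K$. Put $B=H^{12^\ell}$ and $\Gamma=N^{1/(3k)}$. By (6), the entries of $T$ are at most $B^{1/3}$. We have
$$\log_2H\le(7+2\ell)\log_2(2K),\qquad12(7+2\ell)48^\ell\le100^{\ell+1}\le10^{4C+4}.$$
Hence $N\ge H^{12\cdot48^\ell}$, which is the inequality $\Gamma\ge B^k$.

*Step 1: levels become frequency bands.* The eigenvalues $\lambda_i=4\sin^2(\pi i/2N)$ of $L$ satisfy $4i^2\le N^2\lambda_i\le\pi^2i^2$. In Fourier coordinates, after rescaling columns, the entry $(i,j)$ with $j\ge1$ has weight $\omega_{ij}=1+a_i/b_j$ in $\|X\|^2$. Here $a_i=1+N^2\lambda_i$, while $b_j=N^2\lambda_j$ for (4) and $b_j=1/\lambda_j$ for (5).

For $0\le s<k$, let $x_s=N^{1/3}\Gamma^s\le N^{2/3}$. Row band $s$ consists of the integers in $[x_s,2x_s]$. Column band $s$ is the same set for (4), and consists of the integers in $[N/x_s,2N/x_s]$ for (5). The row bands are disjoint, as are the column bands, and each has at least $N^{1/3}-1$ elements.

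On band $s$ we have $a_i/x_s^2\in[4,41]$ and $b_j/x_s^2\in[1/40,40]$. Thus, for $i$ in row band $s$ and $j$ in column band $t$,
$$1\le\omega_{ij}\le41^2\quad\text{if }s\le t,\qquad\omega_{ij}\ge(\Gamma/4)^2\quad\text{if }s>t.\tag{7}$$

*Step 2: a family of inputs.* Let $d=M\nu^2+1$. At most $\ell$ rows of $T$ share a level, and the same holds for columns. Since $N^{1/12}\ge H^3$, we have $\ell d\le N^{1/3}-1$. We can therefore give each row and each column of $T$ its own $d$ frequencies in the band of its level.

Let $z=(z_\xi)$ consist of one unit vector in $\mathbb R^d$ for each block $\xi$. Define $U_z\in\mathbb R^{N\times\nu}$ as follows. If the index $\iota$ lies in block $\xi$, then column $\iota$ of $U_z$ equals $z_\xi$ on the frequencies of row $\iota$ and vanishes elsewhere. Define $V_z$ in the same way from the column frequencies. Both matrices have orthonormal columns. Put
$$Y_z=U_zTV_z^T.$$
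By Lemma 1 and (7),
$$e_k(Y_z)\le\|U_z(T-T')V_z^T\|\le82\nu/H\le1.$$
Since $T$ is block diagonal, $Y_z$ does not change when any $z_\xi$ is replaced by $-z_\xi$.

*Step 3: for some $z$, all the matrices $W_r(z)=U_z^TF_r(Y_z)V_z$ are block diagonal.* Suppose first that $F_r$ is canonical. Changing the signs of all row and column frequencies of one block fixes $Y_z$, so it fixes $F_r(Y_z)$. Hence $W_r(z)$ is block diagonal for every $z$.

Now suppose that $F_r$ is continuous. Consider an entry of $W_r(z)$ in row block $\xi$ and column block $\xi'\ne\xi$. It is a continuous function of $z$ that is odd in $z_\xi$, odd in $z_{\xi'}$, and even in the other variables. It is therefore a section of the line bundle $\mathcal L_\xi\otimes\mathcal L_{\xi'}$ over $\prod_\xi\mathbb{RP}^{d-1}$, where $\mathcal L_\xi$ is the tautological bundle of the factor $\xi$.

All these entries, for all the continuous $F_r$, form a section of a sum of at most $M\nu^2<d$ line bundles. The mod 2 cohomology ring of the base is $\mathbb F_2[(y_\xi)]/(y_\xi^d)$. The top Stiefel–Whitney class of the sum is the product of the corresponding linear forms $y_\xi+y_{\xi'}$. This is a nonzero polynomial of degree less than $d$, so it is nonzero in the quotient. A bundle with nonzero top class has no nowhere vanishing section [15, §4]. Hence all the entries vanish at a common point $z$.

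*Step 4: accuracy forces full rank.* Let $Y=Y_z$ for this $z$, and suppose that $\|Y-F_r(Y)\|\le K$. By (7), all entries of $W_r-T$ are at most $K$ in absolute value. Those whose row level exceeds their column level are at most $4K/\Gamma$.

Consider a diagonal block of $W_r$, which has size at most $k/4$. Its diagonal entries exceed $1$. In absolute value, its entries above the diagonal are at most $B$, and those below are at most $4K/\Gamma$.

Apply the diagonal similarity that multiplies entry $(i,j)$ by $(\nu B)^{i-j}$. The entries above the diagonal become at most $1/\nu$. Those below become at most $B^{k/2}\cdot4K/\Gamma\le1/\nu$. The result is strictly diagonally dominant, so the block is invertible.

Since $W_r$ is block diagonal, it is invertible. Thus $\operatorname{rank}F_r(Y)\ge\nu=\ell k/2$. ∎

**Corollary 1.** *Under the assumptions on $C,K,k,N$ in Theorem 1, take any collection of at most $N^{1/4}$ proper, closed, convex penalties $\beta R$ in (2). There is an input on which each of these models has rank above $Ck$ or error above $K$, while every global minimizer of the ERF model in Proposition 1 has rank at most $2k$ and error at most $\sqrt3$.*

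*Proof.* For a convex penalty, the solution map of (2) is a proximal map and is therefore continuous. ∎

**Corollary 2.** *Let $k\ge4$ be a power of two. A continuous or canonical $(C,K)$-method for rank $k$ on $H^1((0,1)^2)$ has $C\ge\frac12\log_2(k/2)$, however large $K$ is.*

*Proof.* In the cosine basis the weights are $a_i+b_j$, with $a_i=1+\pi^2i^2$ and $b_j=\pi^2j^2$. Repeat the proof for (4) with $M=1$, $\ell=\log_2(k/2)$, $\Gamma=B^k$ and $x_s=\ell d\,\Gamma^s$. ∎

## 3 Proposed Method

Theorem 1 forces a rank overhead of order $\log\log N$, even if $K$ is a power of $\log N$. We now show that this overhead can be attained.

### 3.1 Reduction to a Triangular Truncation

Consider a norm (3). Let $\Lambda=2^\tau\ge2$ be the least power of two with $16^\Lambda>\kappa$. In this section, row $i$ has level $p_i=1+\lfloor\log_{16}a_i\rfloor$ and column $j$ has level $q_j=1+\lfloor\log_{16}b_j\rfloor$. All levels lie in $\{1,\dots,\Lambda\}$.

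Multiply $X_{ij}$ by $2^{p_i+q_j-2}$. In the new coordinates, the squared norm lies between $1$ and $32$ times $\sum4^{|p_i-q_j|}X_{ij}^2$, and we work with the latter expression. Each norm in the following table is the Frobenius norm after the entry with levels $(p,q)$ is multiplied by the stated factor.

| Norm | Factor |
|---|---|
| $\lVert X\rVert$ | $2^{\lvert p-q\rvert}$ |
| $\lvert X\rvert_\pm$ | $2^{\pm(p-q)}$ |
| $[X]_d$, for $d\ge0$ | $2^{q-p}\min(1,4^{p-q-d})$ |
| $\langle X\rangle_t$ | $2^{\lvert q-t\rvert-\lvert p-t\rvert}$ |

The factor of $[X]_0$ is $2^{-|p-q|}$. Comparing factors gives
$$[X]_0\le|X|_\pm\le\|X\|\le4^\Lambda[X]_0,\qquad[X]_0\le\langle X\rangle_t,\qquad[X]_d\le4^{-d}|X|_+.\tag{8}$$

Let $P=\operatorname{diag}(2^{p_i})$ and $Q=\operatorname{diag}(2^{q_j})$, so that $|X|_\pm=\|P^{\pm1}XQ^{\mp1}\|_F$. Suppose that $\|Y-X^*\|\le1$ and $\operatorname{rank}X^*\le k$. Soft thresholding in these two scaled Frobenius norms gives matrices $X_\pm$ of rank at most $2k$ with $|Y-X_\pm|_\pm\le\sqrt2$. They correspond to the two one-sided SVDs of [6].

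Let $\Delta$ keep the entries with $p>q$ and set the others to zero. With $Z=X_+-X_-$,
$$\|Y-X_--\Delta Z\|\le2.\tag{9}$$
It remains to approximate $\Delta Z$ by a matrix of low rank. The next lemma does this for suitable pieces of $Z$.

**Lemma 2.** *Let $E^{>t}$ be the matrix $E$ with the rows of level at most $t$ set to zero. Then $\|\Delta E-E^{>t}\|\le\langle E\rangle_t$.*

*Proof.* The difference is supported where $q\ge p>t$ or $t\ge p>q$. In both regions, $|p-q|=|q-t|-|p-t|$. ∎

### 3.2 Proposed Algorithm 1

The first algorithm removes such pieces from $Z$. For a matrix $M$, let $M_t$ and $M_{\le t}$ keep the columns of level $t$ and of level at most $t$, with the others set to zero.

> **Algorithm 1: Sweep**
>
> **Input:** $Z$, a scale $H\ge4\Lambda^2$, an offset $d$, and an accuracy $\eta$.
>
> 1. Put $M=P^{-1}ZQ$, $\zeta=\eta^2/(4k\Lambda)$, and
> $$\Omega_t=\operatorname{diag}\big(\min(1,4^{p_i-t-d})\big),\qquad B_t=\zeta\Omega_t^{-2},\qquad G_t=M_{\le t}M_{\le t}^T.$$
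> 2. For $t=1,\dots,\Lambda$, choose $\Pi_t$ by the hard or the soft rule, and put $A_t=H^2\sum_{s\le t}M\Pi_sM^T$.
>    - *Hard rule.* Let $\Pi_t$ be the spectral projector of $M_{\le t}^T(B_t+A_{t-1})^{-1}M_{\le t}$ for the eigenvalues above $1$.
>    - *Soft rule.* Let $t'$ be $t$ minus the largest power of two dividing $t$, and let $g=H^{1/\tau}$. Put $\Pi_t=\chi\big(H^2M_{\le t}^T(B_t+H^2G_{t'})^{-1}M_{\le t}\big)$, where $\chi$ is $0$ below $g$, is $1$ above $2g$, and is linear in between.
> 3. Put $W_s=H^2\Pi_sM^T\sum_{t\ge s}(B_t+A_t)^{-1}M_t$.
>
> **Output:** the pieces $E_s=ZQW_sQ^{-1}$ and the remainder $Z\Theta$, where $\Theta=I-\sum_sQW_sQ^{-1}$.

A *reversed sweep* is the same procedure with the order of the levels reversed. Reversal exchanges $|\cdot|_+$ and $|\cdot|_-$. It preserves $[\cdot]_0$ and, after relabeling $t$, the norms $\langle\cdot\rangle_t$.

### 3.3 Proposed Algorithm 2

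> **Algorithm 2: Sobolev Singular Value Thresholding**
>
> **Input:** $Y$ and $k$.
>
> **Initialize:** $X=X_-$, $Z=X_+-X_-$, $H=4\Lambda^2$.
>
> **Repeat $\tau$ times:**
> 1. Sweep $Z$ with $4^d=H^{19}$ and $\eta=H^{-13}$. Replace $Z$ by the remainder.
> 2. Sweep $Z$ in reverse with $d=0$ and $\eta=H^{-8}$. Replace $Z$ by the remainder.
> 3. For each piece $E_t$ of the two sweeps, add $E_t^{>t}$ to $X$, using the original levels.
> 4. Replace $H$ by $H^2$.
>
> **Output:** $X$.

### 3.4 Analysis of Algorithm 2

Write $\rho=1$ for the hard rule and $\rho=\tau^2$ for the soft rule.

**Lemma 3.** *Fix $c\ge1$. Let $\operatorname{rank}Z\le4k$ and $H^{-c}\le\eta\le1$. Suppose that some $Z^\sharp$ satisfies*
$$\operatorname{rank}Z^\sharp\le ck,\qquad|Z^\sharp|_-\le H^c,\qquad[Z-Z^\sharp]_d\le\eta H^{-2}.$$
*Then Algorithm 1 gives $Z=Z\Theta+\sum_tE_t$, where*

(a) $\sum_t\operatorname{rank}E_t=O_c(k\rho)$;

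(b) $[Z\Theta]_d\le\eta$;

(c) *both $\sum_t\langle E_t\rangle_t$ and $[Z\Theta]_0$ are at most $H^2[Z]_0$;*

(d) $|V\Theta|_\pm\le H^2|V|_\pm$ *for every $V$.*

*Proof. Step 1: a determinant bound.* For $0<u\le\Lambda H^2$, put
$$v_u(s,t)=\log\det(B_t+uG_t)-\log\det(B_t+uG_s).$$
We claim that, over any family of disjoint intervals $(s,t]$,
$$\sum v_u(s,t)=O_c(k\log H).\tag{10}$$

Let $M^\sharp=P^{-1}Z^\sharp Q$ and $\Xi=I+(2u/\zeta)M^{\sharp T}M^\sharp$. Let $\Xi_t$ be the principal submatrix of $\Xi$ on the levels at most $t$. On these levels,
$$I+uM^TB_t^{-1}M\preceq\Xi_t+R_t,\qquad R_t\succeq0,\qquad\operatorname{tr}R_t\le(2u/\zeta)[Z-Z^\sharp]_d^2.$$
Here we used $\Omega_t\preceq\Omega_q\preceq I$ for $q\le t$.

By Sylvester's determinant identity, $v_u(s,t)$ is the log determinant of the Schur complement of the levels at most $s$ in the matrix on the left. Schur complements are monotone, and $\Xi\succeq I$. Hence
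$$v_u(s,t)\le\log\det\Xi_t-\log\det\Xi_s+\operatorname{tr}R_t.$$
The traces sum to at most $8k\Lambda^3/H^2\le k$. The other terms sum to at most
$$\log\det\Xi\le ck\log\Big(1+\frac{2uH^{2c}}{ck\zeta}\Big)=O_c(k\log H).$$
This proves (10).

*Step 2: both rules give (a) and*
$$G_t\preceq B_t+A_t.\tag{11}$$
Under either rule, $0\preceq\Pi_t\preceq I$, and $\Pi_t$ is supported on the levels at most $t$. Also $\operatorname{rank}E_t\le\operatorname{rank}\Pi_t$.

Under the hard rule, $M_{\le t}(I-\Pi_t)M_{\le t}^T\preceq B_t+A_{t-1}$, which gives (11). Moreover,
$$l_t:=\log\det(B_t+A_t)-\log\det(B_t+A_{t-1})\ge2\operatorname{rank}(\Pi_t)\log H.$$
Take $u=\Lambda H^2$, so that $A_t\preceq uG_t$. Then
$$\Psi_t=\log\det(B_t+uG_t)-\log\det(B_t+A_t)\ge0.$$
This difference can only decrease when $B_t$ is increased, as one sees by differentiating. Since $B_t\succeq B_{t-1}$, we obtain $\Psi_t\le\Psi_{t-1}+v_u(t-1,t)-l_t$, with $\Psi_0=0$. Thus $\sum l_t\le\sum v_u(t-1,t)$, and (10) gives (a).

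Under the soft rule, $g\ge4$ and
$$H^2M_{\le t}(I-\Pi_t)M_{\le t}^T\preceq2g(B_t+H^2G_{t'}).$$
So for every $w\ge t$,
$$B_w+H^2G_t\preceq H^2M\Pi_tM^T+g^2(B_w+H^2G_{t'}).$$
The sequence $w,w',w'',\dots$ reaches zero in at most $\tau$ steps. Iterating gives $B_w+H^2G_w\preceq H^2(B_w+A_w)$, which implies (11).

All eigenvalues of $(B_t+H^2G_{t'})^{-1}(B_t+H^2G_t)$ are at least one, and at least $\operatorname{rank}\Pi_t$ of them exceed $g$. Hence $\operatorname{rank}\Pi_t\le\tau\,v_{H^2}(t',t)/\log H$. The intervals $(t',t]$ have $\tau+1$ possible lengths, and those of equal length are disjoint. Now (10) gives (a).

*Step 3: the norm bounds.* The level-$t$ columns of $M(I-\sum_sW_s)$ are $B_t(B_t+A_t)^{-1}M_t$. By (11), their product with $\Omega_t$ has operator norm at most $\sqrt\zeta$. It also has rank at most $4k$. Hence $[Z\Theta]_d^2\le4k\Lambda\zeta=\eta^2$, which is (b).

For $t\ge s$ we have $H^2M\Pi_s^2M^T\preceq A_t$. Together with (11), this bounds the level-$t$ columns of $W_s$ by $H$ in operator norm. Therefore
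$$1+\sum_s\|W_s\|_2\le1+\Lambda^{3/2}H\le H^2.$$
The nonzero rows of $W_s$ have level at most $s$, and its nonzero columns have level at least $s$. So $\|Q^2W_sQ^{-2}\|_2\le\|W_s\|_2$. Both $Q\Theta Q^{-1}$ and $Q^{-1}\Theta Q$ thus have norm at most $H^2$, which is (d).

By the same support property, $\langle E_s\rangle_s=\|\widetilde ZW_s\|_F$, where $\widetilde Z_{ij}=2^{-|p_i-s|-|q_j-s|}Z_{ij}$. Since $\|\widetilde Z\|_F\le[Z]_0$, we get $\langle E_s\rangle_s\le[Z]_0\|W_s\|_2$. With (8), this gives (c). ∎

**Theorem 2.** *For every norm (3) with $\kappa\ge16$ and every $k$, Algorithm 2 is a canonical $(C,K)$-method with $K=O(\log^8\kappa)$. With the hard rule, $C=O(\log\log\kappa)$. With the soft rule, the method is also continuous, and $C=O((\log\log\kappa)^3)$. The implied constants are absolute.*

*Proof.* Every step commutes with sign changes, and under the soft rule every step is continuous. Suppose that $\|Y-X^*\|\le1$ and $\operatorname{rank}X^*\le k$. We show that each round starts with
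$$\operatorname{rank}Z\le4k,\qquad Z=Z_++Z_-,\qquad\operatorname{rank}Z_\pm\le3k,\qquad|Z_\pm|_\pm\le H^4.\tag{12}$$
Initially we take $Z_+=X_+-X^*$ and $Z_-=X^*-X_-$. Then $|Z_\pm|_\pm\le3$ and $[Z]_0\le6$.

*The first sweep.* By (8), $[Z_+]_d\le H^{-15}$. So Lemma 3 applies with $Z^\sharp=Z_-$. Put $V=Z_-\Theta$. By (b), (d) and (8),
$$|V|_-\le H^6,\qquad[V]_d\le[Z\Theta]_d+[Z_+\Theta]_d\le2H^{-13}=:\varepsilon.$$

*A comparison matrix for the second sweep.* We construct $V^\flat$ with
$$\operatorname{rank}V^\flat=O(k),\qquad|V^\flat|_+\le H^{44},\qquad[V-V^\flat]_0\le H^{-10}.\tag{13}$$
The offset $d$ is an integer because $H$ is a power of four. Divide the levels into consecutive groups of length $d$, and put $M=P^{-1}VQ$.

The entries of $M$ whose row group exceeds their column group by at least two have Frobenius norm at most $\varepsilon$. The entries whose column group exceeds their row group by at least two contribute at most $4^{-d}H^6=H^{-13}$ to $[V]_0$. We discard both sets of entries.

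To compress the remaining band, let $R_b$ consist of the rows of $M$ in groups $b-1,b,b+1$. Let $M^{\ge b}$ consist of the rows in groups at least $b$, and put
$$O_b=\frac{\varepsilon^2}{3k}I+(M^{\ge b})^TM^{\ge b}.$$
Let $S_b$ project onto the left singular vectors of $R_bO_{b+2}^{-1/2}$ with singular value above $H$. Since $O_{b-1}=O_{b+2}+R_b^TR_b$,
$$2\log H\sum_b\operatorname{rank}S_b\le\sum_b\log\frac{\det O_{b-1}}{\det O_{b+2}}\le9k\log\Big(1+\frac{H^{12}}{\varepsilon^2}\Big).$$
In the columns of group $b$, replace $R_b$ by $S_bR_b$. Call the resulting banded matrix $M^\flat$, and put $V^\flat=PM^\flat Q^{-1}$. Its rank is $O(k)$. It is supported where $p-q<2d$, so $|V^\flat|_+\le4^{2d}H^6=H^{44}$.

The matrix $(I-S_b)R_bO_{b+2}^{-1/2}$ has operator norm at most $H$ and rank at most $3k$. The $3k$ largest eigenvalues of the principal submatrix of $O_{b+2}$ on group $b$ sum to at most $2\varepsilon^2$. So the replacement changes group $b$ by at most $\sqrt2H\varepsilon$ in Frobenius norm. Altogether,
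$$[V-V^\flat]_0\le\varepsilon+H^{-13}+\sqrt{2\Lambda}\,H\varepsilon\le H^{-10}.$$
This proves (13).

*The second sweep.* The reversed form of Lemma 3 now applies to $Z\Theta$, with $Z^\sharp=Z_+\Theta+V^\flat$ and an absolute constant $c$. The remainder $Z\Theta\Theta'$ satisfies $[Z\Theta\Theta']_0\le H^{-8}$. By (d), the matrices $Z_\pm\Theta\Theta'$ satisfy (12) with $H^2$ in place of $H$. Right multiplication does not increase rank, so every round adds only $O(k\rho)$ to the rank of the output.

*Summing over the rounds.* The output has rank $O(k\rho\tau)$. By (c), the norms $\langle E_t\rangle_t$ of the pieces in one round sum to at most $2H^4[Z]_0$, with $Z$ taken at the start of the round. This is $O(\Lambda^8)$ in the first round. It is at most $2$ in each later round, where $[Z]_0\le H^{-4}$.

The last remainder satisfies $[Z]_0\le4^{-\Lambda}$, so $\|\Delta Z\|\le1$ by (8). Lemma 2 and (9) now give $\|Y-X\|=O(\Lambda^8)$. Finally, $\Lambda=O(\log\kappa)$ and $\tau=O(\log\log\kappa)$. ∎

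### 3.5 Discussions

Take the norm (4) or (5), with $K=(\log N)^9$ and $N$ large. By Theorems 1 and 2, the least $C$ for which canonical $(C,K)$-methods exist for all $k$ is $\Theta(\log\log N)$. For continuous methods it lies between $\Omega(\log\log N)$ and $O((\log\log N)^3)$.

Theorem 1 also bears on how the ERF model is solved. With full data and zero initialization, each step of the reweighted alternating direction method in [1] commutes with sign changes whenever its thresholding subproblem has a unique solution. On our inputs, such iterates never couple different blocks. By Proposition 1 and Step 4 of the proof of Theorem 1, every global minimizer for the stated parameters must couple them. The advantage of the nonconvex model on these inputs is therefore available only to a solver that breaks the symmetry.

The lower bound is a worst-case asymptotic statement with large constants. It excludes a guarantee that is uniform in the size of the graph. It does not predict a loss on data of the sizes used in [1].

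## 4 Conclusions and Future Work

Sobolev smoothness allows signals on disjoint frequencies to share their rank. As a result, no convex regularizer and no other continuous or canonical method is quasi-optimal, while the global minimizers of the ERF model are. A doubly logarithmic rank overhead is necessary, and it suffices for canonical methods up to a polylogarithmic error factor.

Two questions remain. We have not determined the exact power of $\log\log\kappa$, between one and three, that continuous methods require. We also do not know whether a discontinuous algorithm that breaks the symmetry, for instance at random, can achieve constant $C$ and $K$ in polynomial time.
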